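# The Complexity of Testing Isomorphism of Periodic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite digraph with edge weights in $\mathbb Z^d$ generates an infinite periodic graph. We study the problem of deciding whether two such digraphs generate isomorphic graphs, where the isomorphism need not respect translations. For every fixed $d$, with weights written in unary, we show that the problem is polynomial-time Turing equivalent to isomorphism of finite graphs. In that setting it is therefore solvable in quasipolynomial time, and in polynomial time if the degrees are bounded. This includes crystal nets whose vertices collide in the barycentric placement. When $d$ is part of the input, the problem is EXPSPACE-complete. For every fixed $d\ge4$, with weights written in binary, it is PSPACE-complete. The upper bounds rest on a local-to-global theorem for translation-invariant coset constraints between neighboring lattice points, over an arbitrary finite group $\Gamma$. For fixed $d$, such constraints are solvable on all of $\mathbb Z^d$ once they are solvable on a cube whose side is polynomial in $\log|\Gamma|$.

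## 1. Introduction

A *dependence graph* is a finite digraph $G=(V,E,f)$ with weights $f:E\to\mathbb Z^d$. Its *periodic graph* $G^*$ has vertex set $\mathbb Z^d\times V$. For every $z\in\mathbb Z^d$ and every $e=(i,j)\in E$, it has an edge from $(z,i)$ to $(z+f(e),j)$. We study the following question.

**Problem 1.1** Given dependence graphs $G_1$ and $G_2$, decide whether $G_1^*$ and $G_2^*$ are isomorphic.

Periodic graphs arose in the work of Karp, Miller and Winograd [15] on uniform recurrences. The central concern of the subject is which properties of $G^*$ can be read from $G$, and at what cost. Cohen and Megiddo [7] detect cycles and compute strong components in strongly polynomial time for fixed $d$, and they show that cycle detection is as hard as linear programming when $d$ varies. Their question about strong polynomiality for variable $d$ is thus answered by OpenAI's recent linear programming algorithm (see [18]). Connectivity and bipartiteness are also easy, whereas 3-colorability is undecidable already for $d=2$; see the table in [21].

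Problem 1.1 asks when two finite descriptions define the same object. It arises in [7, Section 6.2], where the strong components are returned as dependence graphs and one would like to know which of them are alike. In crystallography it is the problem of identifying the net of a crystal.

It does not suffice to compare $G_1$ with $G_2$, even after enlarging the period by a polynomial factor. Take a complete undirected graph on $V$ with zero weights, and a permutation $\pi$ of $V$. In $G_1$ add a loop of weight 1 at every vertex $v$. In $G_2$ add instead an edge of weight 1 from $v$ to $\pi(v)$. Then $(z,v)\mapsto(z,\pi^z(v))$ is an isomorphism. Every isomorphism preserves the one-way edges, so it commutes with translation by $k$ only if $\pi^k$ is the identity. The order of $\pi$ can be superpolynomial in $|V|$.

The closest earlier work is that of Delgado-Friedrichs and O'Keeffe [10, 11]. They place every vertex at the barycenter of its neighbors, and they obtain an isomorphism test for nets in which distinct vertices receive distinct positions. Nets with collisions can have non-crystallographic automorphism groups and have been studied separately [22]. Baburin, Power and Proserpio [3] classify nets by means of isomorphisms that respect a chosen translation group. For $d=1$, decidability follows from Courcelle's theorem on equational graphs [9]. We know of no earlier algorithm for arbitrary periodic graphs with $d\ge2$.

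We prove the following (Theorems 4.7, 4.8 and 7.3).

i. For fixed $d$ and unary weights, Problem 1.1 is polynomial-time Turing equivalent to finite graph isomorphism. In particular, it is solvable in quasipolynomial time.

ii. For fixed $d$, unary weights and bounded degree, it is solvable in polynomial time.

iii. For every fixed $d\ge4$ and binary weights, it is PSPACE-complete. Membership in PSPACE holds for every fixed $d$.

iv. When $d$ is part of the input, it is EXPSPACE-complete, with either encoding of the weights.

The main tool is Theorem 4.4, a local-to-global theorem for coset constraints. Its qualitative background is the theorem of Kitchens and Schmidt [16] that periodic points are dense in group shifts, which Béaur and Kari [4] use to obtain decision procedures. Combined with barycentric placements, those results would also give decidability of Problem 1.1, but with no bound on the running time. For linear equations over a field, bounds of the kind we need go back to Hermann [14]. Our bound holds for all finite groups and depends only on the logarithm of the group order. Both features are needed, because our groups are products of symmetric groups on the colliding vertices. The counting strategy is modeled on Dubé's degree bound for Gröbner bases [12].

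Section 2 contains definitions, and Section 3 outlines the argument. Section 4 gives the algorithm, assuming the theorem on cosets. That theorem is proved in Section 5, using a lemma on monotone functions which is proved in Section 6. Section 7 contains the lower bounds, and Section 8 lists some remaining questions.

## 2. Preliminaries

Graphs are directed and may have loops and parallel edges. An undirected edge is a pair of opposite edges. An *isomorphism* is a bijection of vertices that preserves the number of edges from $u$ to $v$ for all $u,v$. Connectivity ignores directions.

The integers $n\ge2$, $m\ge1$, $W\ge1$ and $d\ge1$ bound, for both input graphs, the number of vertices, the number of edges, the absolute values of the entries of the weights, and the dimension.

We write $\mathbb N=\{0,1,\dots\}$ and denote unit vectors by $e_i$. Vectors are compared coordinatewise. For $v\in\mathbb N^r$, let $|v|=\sum_i v_i$, and let $v\wedge K$ be the vector with entries $\min(v_i,K)$. Put
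$$\Delta_N=\{v\in\mathbb N^r:|v|=N\},\qquad \nu_j(N)=\binom{N+j-1}{j-1},$$
so that $|\Delta_N|=\nu_r(N)$. Logarithms are binary, and cosets are left cosets.

We use three results on finite problems.

- Graph isomorphism is decidable in quasipolynomial time [1].
- For bounded degree it is decidable in polynomial time [19].
- Given generators of a permutation group and a set of points, generators of the pointwise stabilizer can be computed in NC, and hence in polylogarithmic space [2].

Vertex colors, directions and multiplicities can be encoded by standard gadgets that keep degrees bounded.

**Proposition 2.1** *Problem 1.1 reduces in polynomial time to $O(n^2)$ instances in which both periodic graphs are connected. In these instances $n$, $m$ and $d$ do not increase, the weights are at most $(dnW)^{O(d^2)}$, and each periodic graph is isomorphic to a component of $G_1^*$ or $G_2^*$. Dimension zero, which means a finite graph, is allowed.*

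*Proof:* Consider a connected component of a dependence graph, with vertex set $V'$. Translating the copies of each vertex along a spanning tree, we may assume that the tree edges have weight zero and that all other weights are at most $nW$. Let $\Lambda$ be the lattice generated by the weights. The corresponding components of the periodic graph are the sets $(z+\Lambda)\times V'$. They are mutually isomorphic, and there are $[\mathbb Z^d:\Lambda]$ of them, possibly infinitely many.

Let $d'$ be the rank of $\Lambda$. Project $\Lambda$ injectively onto $d'$ coordinates. The image has determinant at most $d!(nW)^d$, and this also bounds the entries of its Hermite basis. Expressing the weights in that basis gives a $d'$-dimensional dependence graph for one component. Cramer's rule gives the bound on the weights.

Finally, two graphs are isomorphic if and only if every isomorphism type of component has the same multiplicity in both. ∎

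## 3. An overview

Suppose both periodic graphs are connected. In barycentric coordinates every isomorphism induces an affine map, and for fixed $d$ there are polynomially many candidates for this map. After choosing one, we have two graphs drawn in the same space, and we seek an isomorphism that preserves positions.

If no vertices collide, there is at most one map to check. Otherwise we must choose a permutation at each of infinitely many positions, subject to compatibility between nearby choices. This is a tiling problem, and tiling problems are in general undecidable. Here, however, the allowed local choices form a coset.

We show that a solution on a large enough finite region implies a global one. Consider the homogeneous problem, in which the coset is replaced by its subgroup, and count its solutions on a simplex in two ways. Choosing the unknowns one at a time gives a number of choices at each point. Imposing the constraints one at a time gives a subgroup index at each point. Both quantities are nonincreasing functions on $\mathbb N^{d+1}$, and the sum of their logarithms over the simplex is exactly a polynomial in its size. This forces both functions to stop changing early. Once the indices have stopped changing, no new obstruction to solvability can appear.

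The argument requires that each decrease be substantial. For a subgroup that is not normal, an index might decrease by a factor very close to 1. We show that if this happens early, then the coset can be replaced by one of at most half the size. There can be only logarithmically many such replacements.

## 4. Testing isomorphism

In Subsections 4.1 and 4.2, both periodic graphs are connected and have positive dimension.

### 4.1. Barycentric placements

The material of this subsection is essentially known (see [10, 11]). We include proofs because we need it in the presence of collisions.

A function $h$ on the vertices of $G^*$ is *harmonic* if $\sum_w(h(w)-h(v))=0$ at every vertex $v$. Here $w$ runs over the other ends of the edges at $v$, in both directions and with multiplicity. By connectivity, a real harmonic function that attains its maximum is constant.

Number the vertices of $G$ starting from 1. Choose $q_i\in\mathbb Q^d$, with $q_1=0$, to minimize
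$$\sum_{e=(i,j)\in E}\|f(e)+q_j-q_i\|_2^2 .$$
The minimizer is unique and is found by solving a linear system. That system says that the *placement* $p(z,i)=z+q_i$ is harmonic. At most $n$ vertices have the same image under $p$.

We call the vectors $f(e)+q_j-q_i$ the *edge vectors*. They span $\mathbb R^d$, since $G^*$ is connected and the image of $p$ contains $\mathbb Z^d$. Comparing with $q=0$ in each coordinate shows that their entries are at most $mW$ in absolute value.

**Proposition 4.1** *A real harmonic function $h$ on $G^*$ with bounded differences along edges has the form $h=a^Tp+b$.*

*Proof:* We first show, by the classical argument for the Choquet–Deny theorem [6], that a bounded harmonic function $g$ is constant. Let $\tau$ be a translation and put $\mu=\sup(g\circ\tau-g)$. Choose vertices $(z_t,i)$, with a common $i$, along which the supremum is approached. A subsequence of the translates $g(\cdot+z_t)$ converges pointwise to a bounded harmonic function $g'$. The harmonic function $g'\circ\tau-g'$ attains its maximum $\mu$ at $(0,i)$, so it equals $\mu$ everywhere. Since $g'$ is bounded, $\mu=0$. The same holds for $-g$. Thus $g$ is invariant under translations, attains its maximum, and is constant.

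Now $h(\cdot+e_k)-h$ is harmonic. It is bounded, because $(z,i)$ and $(z+e_k,i)$ are at bounded distance. Hence it is a constant $a_k$. The harmonic function $h-a^Tp$ is then invariant under translations, so it is constant. ∎

Let $p_1$ and $p_2$ be the placements of the two input graphs.

**Definition 4.2** Suppose both dimensions equal $d$. A *candidate* is a pair $(A,b)$, where $A$ is an invertible $d\times d$ matrix, such that

i. $A$ maps every edge vector of $G_1$ to an edge vector of $G_2$;

ii. $b=p_2(0,j)$ for some vertex $j$ of $G_2$;

iii. $kA$ and $kA^{-1}$ are integral for some integer $1\le k\le n^2$.

The matrix $A$ is determined by the images of $d$ independent edge vectors. Hence there are at most $nm^d$ candidates, and they can be enumerated.

**Proposition 4.3** *If $G_1^*$ and $G_2^*$ are isomorphic, then their dimensions agree, and there are a candidate $(A,b)$ and an isomorphism $\varphi$ with $p_2\circ\varphi=Ap_1+b$.*

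*Proof:* Compose an isomorphism with a translation so that $\varphi(0,1)=(0,j)$ for some $j$. Proposition 4.1, applied to each coordinate, gives $p_2\circ\varphi=Ap_1+b$. The linear map $A$ is onto, because the image of $p_2$ contains the integer lattice. By symmetry the dimensions agree, and so $A$ is invertible. Conditions i and ii are immediate.

Let $P$ be the image of $p_2$, and put $\Lambda=\{t:P+t=P\}$. This group contains both $\mathbb Z^d$ and $A\mathbb Z^d$. It is contained in $P$, since $0\in P$. The set $P$ is a union of at most $n$ cosets of either lattice, so both have index at most $n$ in $\Lambda$. The product of the two indices serves as $k$. ∎

### 4.2. Passing to a finite window

For integers $d,L\ge1$, put
$$R(d,L)=\bigl(4(d+1)^2L\bigr)^{3(6d+7)^{d+1}} .$$

**Theorem 4.4** *Let $\Gamma$ be a group of order at most $2^L$, and let $C$ be a coset of a subgroup of $\Gamma^{d+1}$. Consider unknowns $x_z\in\Gamma$ and the constraints*
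$$(x_{z+e_1},\dots,x_{z+e_d},x_z)\in C\qquad(z\in\mathbb Z^d).\tag{1}$$
*If the constraints with $z\in\{0,\dots,R(d,L)\}^d$ have a common solution, then all the constraints do.*

*Proof:* See Section 5. ∎

Fix a candidate $(A,b)$ and its integer $k$. The *position* of a vertex $v$ is $Ap_1(v)+b$ if $v$ is in $G_1^*$, and $p_2(v)$ if it is in $G_2^*$. Put
$$\ell=kmW,\qquad L=2^d(n\ell^d)^2,\qquad R=R(d,L).$$
The *window* of $G_i^*$ is the subgraph induced by the vertices with positions in $[0,(R+3)\ell)^d$. Its vertices are colored by their positions.

**Proposition 4.5** *There is a position-preserving isomorphism from $G_1^*$ to $G_2^*$ if and only if the colored windows are isomorphic.*

*Proof:* Necessity follows by restriction. For sufficiency, suppose the windows are isomorphic.

Let *block* $z$ of either graph consist of the vertices with positions in $\ell z+[0,\ell)^d$. Translation by $\ell A^{-1}z$ in $G_1^*$, and by $\ell z$ in $G_2^*$, is an automorphism that moves positions by $\ell z$. The window isomorphism gives a position-preserving bijection between the two blocks numbered $0$. We can therefore identify both vertex sets with $\mathbb Z^d\times U$, where $|U|\le n\ell^d$, so that positions agree and both graphs are invariant under translation of the first factor.

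Let $\Gamma_0$ be the group of position-preserving permutations of $U$. A position-preserving bijection between the two graphs is a family $(g_z)\in\Gamma_0^{\mathbb Z^d}$. Put $\Gamma=\Gamma_0^{\{0,1\}^d}$, so that $|\Gamma|\le2^L$. Let $J\subseteq\Gamma$ be the set of isomorphisms between the two subgraphs induced on $\{0,1\}^d\times U$. It is nonempty, and hence a coset.

Along an edge, each coordinate of the position changes by at most $\ell$. Both ends therefore lie in the blocks $z+\{0,1\}^d$ for some $z$. It follows that $(g_z)$ is an isomorphism if and only if $(g_{z+s})_{s\in\{0,1\}^d}\in J$ for all $z$. Define
$$C=\{(y_1,\dots,y_d,y_0)\in\Gamma^{d+1}:\ y_0\in J,\ \ y_i(s)=y_0(s+e_i)\text{ for } 1\le i\le d,\ s_i=0\}.$$
The window isomorphism supplies $g_z$ for $z\in\{0,\dots,R+2\}^d$. Setting $x_z(s)=g_{z+s}$ solves (1) for $z\in\{0,\dots,R\}^d$. In particular $C$ is nonempty. It is the intersection of a coset with a subgroup, so it is a coset.

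Theorem 4.4 now gives a solution $x$ of all the constraints. Put $g'_z=x_z(0)$. Induction on $|s|$ gives $x_z(s)=g'_{z+s}$. Since every $x_z$ lies in $J$, the family $(g'_z)$ is an isomorphism. ∎

### 4.3. The algorithm

**Algorithm 4.6** [isomorphism of periodic graphs]

i. Apply Proposition 2.1, and compare each pair of components by steps ii–iv.

ii. If the dimensions differ, the components are not isomorphic. If both are zero, use a finite isomorphism test.

iii. Otherwise, compute the placements and enumerate the candidates.

iv. Declare the components isomorphic if and only if the colored windows are isomorphic for some candidate.

v. Accept if and only if every type of component has the same multiplicity in $G_1^*$ and $G_2^*$.

Correctness follows from Propositions 2.1, 4.3 and 4.5.

The positions of the copies of one vertex lie on a translate of the grid $k^{-1}\mathbb Z^d$. A window can thus be listed by examining $n(k\ell(R+3))^d$ grid points. In terms of the original input, this number is at most
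$$N_0=(nmW)^{(d+1)^{O(d)}}.\tag{2}$$

**Theorem 4.7** *For fixed $d$ and unary weights, Problem 1.1 is polynomial-time Turing equivalent to finite graph isomorphism. Under these assumptions it is solvable in quasipolynomial time, and in polynomial time if the degrees are bounded by a constant.*

*Proof:* By (2), Algorithm 4.6 runs in polynomial time apart from its finite isomorphism tests. The tested graphs are colored induced subgraphs of the periodic graphs, so they inherit any degree bound. The time bounds follow from [1] and [19].

Conversely, give two connected finite graphs zero weights. They generate isomorphic periodic graphs if and only if they are isomorphic. ∎

**Theorem 4.8** *With binary weights, Problem 1.1 is in EXPSPACE. For every fixed $d$ it is in PSPACE.*

*Proof:* By (2), it suffices to compare two windows in space polynomial in $\log N_0$ and the input length. Color classes have at most $n$ vertices. If their sizes agree in the two windows, identify the vertex sets class by class, and let $\Omega$ be the product of the symmetric groups on the classes.

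For each ordered pair $\alpha$ of classes, not necessarily distinct, $\Omega$ acts on the set $X_\alpha$ of matrices indexed by these classes with entries in $\{0,\dots,m\}$. We have $|X_\alpha|\le(m+1)^{n^2}$. The two windows give adjacency matrices $B_\alpha,B'_\alpha\in X_\alpha$. They are isomorphic if and only if some $g\in\Omega$ satisfies $gB_\alpha=B'_\alpha$ for all $\alpha$.

Let $\Omega\times\Omega$ act coordinatewise on the disjoint union of the sets $X_\alpha\times X_\alpha$. Add two further points, and one further generator which exchanges these points and the two coordinates of every pair. The required $g$ exists if and only if the pointwise stabilizer of all pairs $(B_\alpha,B'_\alpha)$ moves the two further points.

This permutation group acts on at most $N_0^2(m+1)^{2n^2}+2$ points. Every bit of its list of generators can be recomputed on demand in space polynomial in $\log N_0$ and the input length. The algorithm of [2] therefore runs within such a bound as well. ∎

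## 5. Coset constraints

In this section we prove Theorem 4.4. Put $r=d+1$. Order each $\Delta_N\subset\mathbb N^r$ lexicographically by $\prec$. Then $u'\prec u$ implies $u'+w\prec u+w$.

For $x\in\Gamma^{\Delta_N}$ and $u\in\Delta_{N-1}$, write
$$x[u]=(x_{u+e_1},\dots,x_{u+e_r}).$$
For a set $C\subseteq\Gamma^r$, call $x$ a *$C$-pattern of order $N$* if $x[u]\in C$ for all $u\in\Delta_{N-1}$. Deleting the last coordinate identifies $\Delta_N$ with $\{z\in\mathbb N^d:|z|\le N\}$ and turns these conditions into (1).

For $w\in\mathbb N^r$ with $|w|\le N$, define $\sigma^wx\in\Gamma^{\Delta_{N-|w|}}$ by $(\sigma^wx)_v=x_{v+w}$. Then $(\sigma^wx)[u]=x[u+w]$, so $\sigma^w$ takes $C$-patterns to $C$-patterns.

### 5.1. Counting patterns in two ways

**Definition 5.1** Let $H$ be a subgroup of $\Gamma^r$, let $C\subseteq\Gamma^r$, and let $u,v\in\mathbb N^r$.

i. $S(v)$ is the set of values $x_v$, where $x$ runs over the $H$-patterns of order $|v|$ with $x_{v'}=1$ for all $v'\prec v$.

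ii. $P_C(u)$ is the set of $x\in\Gamma^{\Delta_{|u|+1}}$ such that $x[u']\in C$ for all $u'\prec u$ in $\Delta_{|u|}$.

iii. $Q_C(u)=\{x[u]:x\in P_C(u)\}$.

iv. $c(u)=[Q_H(u):Q_H(u)\cap H]$.

The sets $S(v)$, $P_H(u)$ and $Q_H(u)$ are groups, and $c(u)$ is the number of cosets of $H$ that meet $Q_H(u)$. If $C$ is a coset of $H$, then $P_C(u)$ is empty or a coset of $P_H(u)$. In the latter case $Q_C(u)$ is a coset of $Q_H(u)$, and it too meets exactly $c(u)$ cosets of $H$.

**Proposition 5.2** *For all $u,v,w\in\mathbb N^r$,*
$$S(v+w)\subseteq S(v),\qquad Q_C(u+w)\subseteq Q_C(u),\qquad c(u+w)\le c(u).$$

*Proof:* If $x$ witnesses an element of $S(v+w)$, then $\sigma^wx$ witnesses the same element of $S(v)$. If $x\in P_C(u+w)$, then $\sigma^wx\in P_C(u)$ and $(\sigma^wx)[u]=x[u+w]$. For the last inequality, a smaller set meets no more cosets of $H$. ∎

**Proposition 5.3** *For every $N\ge1$,*
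$$\sum_{v\in\Delta_N}\log|S(v)|+\sum_{u\in\Delta_{N-1}}\log c(u)=\nu_r(N)\log|\Gamma|.$$

*Proof:* Let $X$ be the group of $H$-patterns of order $N$. Setting the coordinates equal to 1 in increasing order gives a chain of subgroups with indices $|S(v)|$. Hence $|X|=\prod_v|S(v)|$.

Imposing the constraints in increasing order gives a chain from $\Gamma^{\Delta_N}$ down to $X$. The step at $u$ replaces $P_H(u)$ by the preimage of $Q_H(u)\cap H$ under the surjective homomorphism $P_H(u)\to Q_H(u)$. This step has index $c(u)$. Hence $|\Gamma|^{\nu_r(N)}=|X|\prod_uc(u)$. ∎

### 5.2. Extending patterns

The following statement involves no groups.

**Proposition 5.4** *Let $r,M\ge2$ be integers, and put*
$$K=(2rM)^{(6r+1)^r-1},\qquad T=2rK^3 .$$
*Let $F:\mathbb N^r\to[0,M]$ be nonincreasing, and suppose that*

*i. $\sum_{v\in\Delta_N}F(v)$ agrees for all $N\ge1$ with a polynomial in $N$ of degree less than $r$;*

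*ii. if $u\le v$, $|v|\le T$ and $F(u)\ne F(v)$, then $F(u)-F(v)\ge1$.*

*Then $F(v)=F(v\wedge K)$ for all $v\in\mathbb N^r$.*

*Proof:* See Section 6. ∎

For the rest of this section, take $M=2rL$ and the corresponding $K$ and $T$. Call $H$ *stable* if $H\subseteq Q_H(u)$ whenever $|u|<T$.

**Proposition 5.5** *If $H$ is stable, then $c(u)=c(u\wedge K)$ for all $u\in\mathbb N^r$.*

*Proof:* Define
$$F_1(v)=\log|S(v)|,\qquad F_2(v)=\begin{cases}\log c(v-e_r)&\text{if }v_r\ge1,\\ rL+1&\text{if }v_r=0.\end{cases}$$
Since $\log c\le rL$, both functions are nonincreasing, and $F=F_1+F_2$ takes values in $[0,M]$. By Proposition 5.3, the sum of $F$ over $\Delta_N$ is
$$\nu_r(N)\log|\Gamma|+(rL+1)\nu_{r-1}(N).$$
This gives condition i of Proposition 5.4.

For condition ii, let $u\le v$ and $|v|\le T$. The difference $F_1(u)-F_1(v)$ is the logarithm of a subgroup index. If $u_r\ge1$, stability gives
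$$F_2(u)-F_2(v)=\log[Q_H(u-e_r):Q_H(v-e_r)],$$
which is again the logarithm of an integer. If $u_r=0$, the difference of the values of $F_2$ is zero or at least 1 by definition. So condition ii holds.

Hence $F(v)=F(v\wedge K)$ for all $v$. Both summands are nonincreasing, so $F_2(v)=F_2(v\wedge K)$. Take $v=u+e_r$ and $u'=(v\wedge K)-e_r$. Then $c(u)=c(u')$ and $u'\le u\wedge K\le u$, and monotonicity completes the proof. ∎

**Proposition 5.6** *Let $C$ be a coset of a stable subgroup $H$. If there is a $C$-pattern of order $T$, then there are $C$-patterns of all orders.*

*Proof:* We claim that $Q_C(u)$ meets $C$ whenever it is nonempty. Put $a=u\wedge K$. Since $|a|+1\le T$, there is a $C$-pattern of order $|a|+1$, so $Q_C(a)$ meets $C$. We have $Q_C(u)\subseteq Q_C(a)$, and by Proposition 5.5 the two sets meet equally many cosets of $H$. They therefore meet the same cosets, which proves the claim.

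Now fix $N$ and run through $u\in\Delta_{N-1}$ in increasing order. For the first $u$, the set $P_C(u)$ is nonempty. Whenever $P_C(u)$ is nonempty, the claim gives a member of it that also satisfies the constraint at $u$. At the end we have a $C$-pattern of order $N$. ∎

**Proposition 5.7** *Let $C$ be a coset of a subgroup $H\subseteq\Gamma^r$ with $|H|<2^k$, where $k$ is a positive integer. If there is a $C$-pattern of order $kT$, then there are $C$-patterns of all orders.*

*Proof:* We use induction on $k$. If $H$ is stable, apply Proposition 5.6. This covers $k=1$, where $H$ is trivial.

Otherwise choose $u$ with $|u|<T$ and $H\not\subseteq Q_H(u)$, and put
$$H'=H\cap Q_H(u),\qquad C'=C\cap Q_C(u).$$
Then $|H'|<2^{k-1}$. Let $x$ be a $C$-pattern of order $kT$. For $|w|=kT-|u|-1$, the shift $\sigma^wx$ is a $C$-pattern of order $|u|+1$. Therefore
$$(\sigma^ux)[w]=(\sigma^wx)[u]\in C'.$$
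Thus $\sigma^ux$ is a $C'$-pattern of order greater than $(k-1)T$. In particular $C'$ is nonempty, so it is a coset of $H'$. By induction there are $C'$-patterns of all orders, and these are $C$-patterns. ∎

*Proof of Theorem 4.4:* We have
$$(rL+1)T\le(2rMK)^3=(4r^2L)^{3(6r+1)^r}=R(d,L).$$
The hypothesis therefore gives a $C$-pattern of order $(rL+1)T$. By Proposition 5.7 with $k=rL+1$, the constraints are solvable on arbitrarily large simplices. By translation, every finite set of constraints is solvable. Since $\Gamma$ is finite, compactness gives a solution of all of them. ∎

## 6. Monotone functions

In this section we prove Proposition 5.4. Let $F$ satisfy its hypotheses.

For an integer $k\ge1$, partition $\mathbb N^r$ into the *$k$-cells* $\{v:v\wedge k=a\}$, where $a\in\{0,\dots,k\}^r$. We call $a$ the *apex* of the cell. The *dimension* of the cell is the number of entries of $a$ that equal $k$. For $N>rk$, a cell of dimension $j\ge1$ has $\nu_j(N-|a|)$ points in $\Delta_N$, and a cell of dimension zero has none. By condition i, the *deficit*
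$$D_k(N)=\sum_{v\in\Delta_N}\bigl(F(v\wedge k)-F(v)\bigr)$$
agrees for all $N>rk$ with a polynomial of degree less than $r$. Every term of this sum is nonnegative.

**Proposition 6.1** *If $g:\mathbb N^j\to\mathbb R$ is nondecreasing, then its average over $\{v:|v|=t\}$ is nondecreasing in $t$.*

*Proof:* We have
$$(t+1)\sum_{|v|=t+1}g(v)=\sum_{|u|=t}\sum_{i=1}^j(u_i+1)\,g(u+e_i)\ \ge\ (t+j)\sum_{|u|=t}g(u).$$
Divide by $(t+1)\nu_j(t+1)=(t+j)\nu_j(t)$. ∎

**Definition 6.2** A pair $(k,\tau)$ is *$j$-good* if $F(v)=F(v\wedge k)$ for every $v$ with $|v|\le\tau$ that has more than $j$ entries greater than or equal to $k$.

**Proposition 6.3** *Let $1\le j\le r$, let $\tau\le T$, and put $\theta=(2rMk)^{6r}$. If $(k,\tau)$ is $j$-good, then $(\theta k,\tau/\theta^2)$ is $(j-1)$-good.*

*Proof:* We may assume $\tau\ge\theta^3k$, since otherwise the conclusion is vacuous. Put
$$B=2^rM(k+1)^r,\qquad\gamma=(r+1)!\,r^r .$$
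Then $24r^2r!\,\gamma B\le2^{6r}r^{4r}Mk^r\le\theta$.

For a $j$-dimensional $k$-cell with apex $a$, and for $N>rk$, let $\delta_a(N)$ be the average of $F(a)-F(v)$ over the points $v$ of the cell in $\Delta_N$. By Proposition 6.1, $\delta_a$ is nondecreasing. Let $\delta$ be the sum of the $\delta_a$ over all $j$-dimensional cells. We first show that $\delta$ is nearly constant on the integers of the interval $I=[\theta k,\tau/\theta]$.

For $rk<N\le\tau$, only cells of dimension at most $j$ contribute to $D_k(N)$. Since $\nu_i(N)\le(N+1)^{i-1}$,
$$0\le D_k(N)\le BN^{j-1}\qquad(rk<N\le\tau).$$
Write $D_k(N)=\sum_{i<r}\beta_iN^i$. For an integer $t$ with $rk<t\le\tau/r$, interpolate at $t,2t,\dots,rt$. The Lagrange polynomials for the nodes $1,\dots,r$ have coefficients of absolute value at most $(r+1)!$. Hence
$$|\beta_i|\le\gamma B\,t^{j-1-i}.$$
Use $t=2rk$ for $i<j-1$, and $t=\lfloor\tau/r\rfloor\ge\tau/(2r)$ for $i>j-1$. For $N\in I$ and $i\ne j-1$ this gives $|\beta_i|N^{i-j+1}\le2r\gamma B/\theta$. Therefore
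$$\left|\frac{D_k(N)}{N^{j-1}}-\beta_{j-1}\right|\le\frac{2r^2\gamma B}{\theta}\qquad(N\in I).\tag{3}$$

Next, for $N\in I$, the cells of dimension less than $j$ contribute at most $BN^{j-2}$ to $D_k(N)$. A cell of dimension $j$ contributes $\nu_j(N-|a|)\delta_a(N)$, and
$$\frac{(j-1)!\,\nu_j(N-|a|)}{N^{j-1}}=\prod_{i=1}^{j-1}\Bigl(1+\frac{i-|a|}{N}\Bigr).$$
Each factor is within $r/\theta$ of 1, so the product is within $2^rr/\theta$ of 1. Consequently
$$\left|\frac{(j-1)!\,D_k(N)}{N^{j-1}}-\delta(N)\right|\le\frac{(r+r!)B}{\theta}\le\frac{\gamma B}{\theta}\qquad(N\in I).\tag{4}$$
By (3) and (4), $\delta(N)$ is within $3r^2r!\,\gamma B/\theta\le1/8$ of $(j-1)!\,\beta_{j-1}$. Thus $\delta$ varies by at most $1/4$ on $I$. Since all the $\delta_a$ are nondecreasing, each of them also varies by at most $1/4$ on $I$.

Suppose now that the conclusion fails at a point $v$. Then $|v|\le\tau/\theta^2$, at least $j$ entries of $v$ are at least $\theta k$, and by condition ii,
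$$F(v)\le F(a')-1,\qquad\text{where }a'=v\wedge\theta k .$$
If more than $j$ entries of $v$ were at least $k$, we would have $F(v)=F(v\wedge k)\ge F(a')$. So exactly $j$ entries are at least $k$, and all of them are at least $\theta k$. Thus $v$ lies in the $j$-dimensional cell with apex $a=v\wedge k$.

Both $N_1=\theta k$ and $N_2=\theta|v|$ lie in $I$. Every point of this cell in $\Delta_{N_1}$ is at most $a'$, so
$$\delta_a(N_1)\le F(a)-F(a').$$
Among the points of the cell in $\Delta_{N_2}$, the proportion that are at least $v$ is
$$\frac{\nu_j(N_2-|v|)}{\nu_j(N_2-|a|)}\ge(1-1/\theta)^{j-1}\ge1-r/\theta .$$
Hence
$$\delta_a(N_2)\ge F(a)-F(v)-rM/\theta\ge\delta_a(N_1)+\tfrac12,$$
a contradiction. ∎

*Proof of Proposition 5.4:* The pair $(1,T)$ is vacuously $r$-good. Apply Proposition 6.3 for $j=r,\dots,1$. Each application raises $2rMk$ to the power $6r+1$ and leaves $k^2\tau$ unchanged. We conclude that $(K,T/K^2)=(K,2rK)$ is $0$-good.

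Thus $D_K(N)=0$ for $rK<N\le2rK$. A polynomial of degree less than $r$ with this many zeros vanishes identically, so $D_K(N)=0$ for all $N>rK$. Since the terms are nonnegative, $F(v)=F(v\wedge K)$ whenever $|v|>rK$. For the remaining $v$, this follows from $0$-goodness. ∎

## 7. Lower bounds

A *rule system* of dimension $d$ has a finite set of states, an initial state $q_0$, and finitely many rules $(q,\alpha)\sim(q',\beta)$ with $\alpha,\beta\in\mathbb N^d$. A *configuration* is a state together with a vector in $\mathbb N^d$. The rule above makes $(q,\alpha+\gamma)$ and $(q',\beta+\gamma)$ *adjacent* for every $\gamma\in\mathbb N^d$. Adjacency is symmetric. The system is *bounded* if the connected component $\mathcal C$ of $(q_0,0)$ is finite.

We express boundedness by linear equations, in the spirit of Mayr and Meyer [20]. We then turn the equations into graphs by a periodic version of the construction of Cai, Fürer and Immerman [5].

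For $y:\mathbb Z^d\to\mathbb F_2$, put $(\partial_iy)(z)=y(z+e_i)+y(z)$, and put $\partial^\alpha=\prod_i\partial_i^{\alpha_i}$.

**Proposition 7.1** *A rule system is bounded if and only if there are functions $y_q:\mathbb Z^d\to\mathbb F_2$, one for each state, such that*
$$y_{q_0}\equiv1,\qquad\partial^\alpha y_q=\partial^\beta y_{q'}\ \text{ for every rule }(q,\alpha)\sim(q',\beta).\tag{5}$$

*Proof:* In a solution, $\partial^\gamma y_q\equiv1$ for every $(q,\gamma)\in\mathcal C$. If $\mathcal C$ is infinite, then by Dickson's lemma it contains both $(q,\gamma)$ and $(q,\gamma+\eta)$ for some $q$, $\gamma$ and nonzero $\eta\in\mathbb N^d$. This gives $1=\partial^\eta1=0$, a contradiction.

If $\mathcal C$ is finite, put
$$y_q(z)=\sum_{\gamma:(q,\gamma)\in\mathcal C}\binom z\gamma\bmod2,\qquad\text{where }\binom z\gamma=\prod_i\binom{z_i}{\gamma_i}.$$
By Pascal's identity, $\partial^\alpha y_q$ is the sum of $\binom z\gamma$ over all $\gamma\in\mathbb N^d$ with $(q,\alpha+\gamma)\in\mathcal C$. The two sides of a rule give the same set of vectors $\gamma$. Finally, if $(q_0,\gamma)\in\mathcal C$, then $(q_0,t\gamma)\in\mathcal C$ for all $t\in\mathbb N$, so $\gamma=0$. Hence $y_{q_0}\equiv1$. ∎

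**Proposition 7.2** *Boundedness of rule systems reduces in polynomial time to Problem 1.1 for connected undirected periodic graphs of the same dimension. Unary rules give unary weights, and binary rules give binary weights.*

*Proof:* Over $\mathbb F_2$ we have $(\partial_i^{2^k}y)(z)=y(z+2^ke_i)+y(z)$. For each side of a rule, introduce a fresh copy of its unknown function, and one further unknown for each nonzero binary digit of its exponents. This turns (5) into an equivalent system of polynomially many equations
$$\sum_ty_t(z+s_t)=b_\varepsilon\qquad(z\in\mathbb Z^d),$$
indexed by $\varepsilon$. Each has at most three terms, and its pairs $(y_t,s_t)$ are distinct.

We build a colored periodic graph $X_b$. For every $z\in\mathbb Z^d$ it contains the following.

i. A vertex $o_z$, and for each $i$ a path of three edges from $o_z$ to $o_{z+e_i}$.

ii. For each unknown $y$, two vertices $(z,y,0)$ and $(z,y,1)$, both joined to $o_z$.

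iii. For each equation $\varepsilon$, and each vector $c$ over $\mathbb F_2$ with $\sum_tc_t=b_\varepsilon$, a vertex $(z,\varepsilon,c)$. It is joined to $o_z$ and to all the vertices $(z+s_t,y_t,c_t)$.

There is one color for the vertices $o_z$, one for each unknown and one for each equation. For each $i$ there are two more colors, for the first and second inner vertices of the paths in direction $i$. Let $X_0$ be the graph obtained in the same way with all right-hand sides zero.

A solution of the system gives an isomorphism from $X_0$ to $X_b$: add its values to the last entries of the vertices in ii and iii.

Conversely, a color-preserving isomorphism acts on the vertices $o_z$ as a translation, so we may assume that it fixes them. It then sends $(z,y,0)$ to $(z,y,y(z))$, which defines the functions $y$. It sends $(z,\varepsilon,0)$ to some $(z,\varepsilon,c)$, and adjacency forces $c_t=y_t(z+s_t)$. So these functions solve the system.

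To remove the colors, number them from 1 and attach $j$ leaves to every vertex of color $j$. ∎

**Theorem 7.3** *When $d$ is part of the input, Problem 1.1 is EXPSPACE-complete, for unary or binary weights. For every fixed $d\ge4$ and binary weights, it is PSPACE-complete.*

*Proof:* The upper bounds are Theorem 4.8. By Proposition 7.2, it suffices to prove hardness of boundedness.

*Variable dimension.* Given a finitely presented commutative semigroup and a word $\alpha$, it is exponential-space complete to decide whether the congruence class of $\alpha$ is finite. This is a theorem of Koppenhagen and Mayr [17]. We may assume that exponents are unary. Indeed, adding generators for the successive squares of each generator replaces every word by finitely many equivalent words, and so preserves finiteness of classes.

Write the defining relations as rules in a single state $q$, and add the rule $(q_0,0)\sim(q,\alpha)$. The map $(q,\gamma)\mapsto\gamma$, $(q_0,\gamma)\mapsto\alpha+\gamma$ sends $\mathcal C$ onto the class of $\alpha$ and is at most two-to-one. So the system is bounded if and only if the class is finite.

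*Dimension four.* It is PSPACE-complete to decide whether a given deterministic machine halts on a tape of $s$ bits, initially zero, where $s$ is given in unary. Put $B=2^s$. We simulate the machine with four counters $(x,\bar x,y,\bar y)$ satisfying
$$x+\bar x=y+\bar y=B.\tag{6}$$
At the start of a sweep, $x$ holds the tape and $y=0$. For $i=s-1,\dots,0$, the sweep removes bit $i$ from $x$ and writes it into $y$. When $i$ is the head position, it also performs a step of the machine. After the sweep, the two pairs of counters exchange roles.

The state records the machine state, the head position, the index $i$ and the current roles. If the bit read is $a$ and the bit written is $a'$, the rule from the current state to the next has the vectors
$$\bigl(a2^i,\ B+1-(a+1)2^i,\ 0,\ a'2^i\bigr)\ \sim\ \bigl(0,\ B+1-2^i,\ a'2^i,\ 0\bigr).$$
It preserves (6) in both directions. Given (6), it applies from left to right only if $a2^i\le x<(a+1)2^i$.

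Add the rule $(q_0,0)\sim(q_1,(0,B,0,B))$, where $q_1$ starts the simulation. Halting leads to a state $h$ that occurs on the left of none of these rules. Finally, add the rule $(h,0)\sim(h,e_1)$.

If the machine halts, the last rule makes $\mathcal C$ infinite. Suppose it does not halt, and omit the last rule for the moment. Consider $(q_0,0)$ together with all configurations in other states that satisfy (6). This set is finite and closed under adjacency. Reading the rules from left to right, every configuration in it has at most one successor, and those in state $h$ have none. Adjacent configurations therefore agree on whether their forward runs reach $h$. So the component of $(q_0,0)$ contains no configuration in state $h$. The last rule never applies to it, and $\mathcal C$ is finite.

Since PSPACE is closed under complement, this proves hardness for $d=4$. For $d>4$, add unused coordinates. ∎

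## 8. Discussion

Cycle detection in fixed dimension is strongly polynomial [7], and connected components and bipartiteness can be found in polynomial time with binary weights [8]. Isomorphism behaves differently. For fixed $d\ge4$ it has no algorithm polynomial in the binary input length unless P = PSPACE. With unary weights and fixed $d$, on the other hand, it has a polynomial-time algorithm if and only if finite graph isomorphism does.

Our use of cosets parallels the group-theoretic method for finite graphs with small color classes [13]. Theorem 4.4 supplies the additional fact needed for periodic graphs, namely how much of the infinite graph must be examined. Its exponent is very large even for $d=3$, and we make no claim that Algorithm 4.6 is practical as stated.

Three questions remain. What is the smallest exponent that suffices for $d=2,3$? What is the exact complexity of Problem 1.1 with binary weights for $d\le3$? Can a canonical dependence graph be computed within the bounds of Theorem 4.7?
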